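# Morphology Neural Networks for Openings: The Trade-off Between Size and Training Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Hummer proved that a morphology neural net learns a dilation from $P$ training pairs within three passes, storing only its weights. They left the opening net without a convergence proof. We show that no comparable bound holds for openings, and we determine how much a larger net can help. The data are worst-case boolean images, opened by an unknown template in a rectangular window of $n$ pixels. For the boolean opening net, a learning rule with $s$ bits of memory needs $\Omega(P/s)$ passes, for $P\le 2^{n/250}$. For a net of *any* architecture with $kn$ bits of weights, and $P\le2^{\sqrt n}$, the product of passes and memory is $\Omega(P^{\varepsilon/k}/n)$ for a constant $\varepsilon>0$. A majority vote of $k$ openings attains $P^{4/k}$ times a polynomial in the image size. Finally, the smallest net that a deterministic rule can train with polynomially many errors has $\Theta(n^2/\log n)$ bits of weights, although the template has only $n$. The lower bounds are unconditional.

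## 1. Introduction

A node of a morphology neural net computes

$$\mathbf b_j=f_j\Big(\bigvee_i \mathbf a_i+\mathbf w_{ji}\Big).\tag{1.1}$$

One layer of such nodes performs a dilation, and two layers perform an opening. Davidson and Hummer [6] gave a rule that learns a dilation from $P$ pairs, presented cyclically, in $3P-2$ iterations. The bound does not depend on the size of the template, and the rule remembers nothing but the weights. For the opening net they noted that a rule of Davidson and Sun [7] converged in experiments, but that no proof was known. Training morphological nets is still an active subject [8], and openings have been reported to be especially hard to learn [14].

We ask how far the convergence theorem of [6] can be carried into the second layer, if we may change both the rule and the net. Let the unknown boolean template lie in a rectangular window of $n$ pixels. Let $R$ be the number of passes and $s$ the number of bits of memory of a possibly randomized rule. Let $E$ be the worst-case number of errors of a deterministic rule with unlimited memory. For a boolean dilation one can have $R=1$, $s=n$ and $E\le n$: start with the full window and delete each offset that the data refute. For openings we prove the following.

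1. For the boolean opening net, $E=2^{\Omega(n)}$, and $Rs=\Omega(P)$ when $P\le2^{n/250}$. A rule that stores only the template thus needs $\Omega(P^2/n)$ iterations (Theorem 2).
2. For nets with $kn$ bits of weights, $k\le n$, the best possible $Rs$ is $P^{\Theta(1/k)}$, up to factors polynomial in the image size, when $P\le2^{\sqrt n}$ (Theorems 3 and 6).
3. A polynomial $E$ requires $\Omega(n^2/\log n)$ bits of weights, and that order suffices. With $m$ bits, $n\le m\le n^2/\log^2n$, the best possible $\log E$ is $(n^2/m)^{1\pm o(1)}$ (Theorems 4 and 6).

The lower bounds in 2 and 3 assume nothing about the architecture. They extend to morphology nets of bounded depth with real weights, at the cost of a logarithmic factor in the size (Theorem 5).

The closest earlier results come from learning theory. The adversary behind our error bounds is that of Angluin [2] and Balcázar et al. [3]. Hanneke, Livni and Moran [10] showed that it essentially characterizes the error bound for a *given* class of hypotheses. Their theorem on sparse majorities, applied to openings, gives $O(n)$ errors with $O(n^2)$ bits of weights. We show that no hypotheses of any form save more than a logarithmic factor in size while keeping the errors polynomial. Hellerstein et al. [11] proved a trade-off between size and errors for hypotheses in disjunctive normal form. Kane et al. [12] used two-party set disjointness to obtain lower bounds for proper distributed learning. We use the multiparty version, as in [1], to handle arbitrary nets. Our upper bounds adapt the sampled majority of Bshouty et al. [5].

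The main new ingredient is a family of test images, in which one pixel of an opening performs many table look-ups at once while no other pixel reveals anything. Section 2 fixes the model, Section 3 constructs these images, and Section 4 applies them to four kinds of nets.

## 2. Openings and their relation to learning rules

Write $[k]=\{0,\dots,k-1\}$. Logarithms are to base 2. The *window* is $W=[w_1]\times[w_2]$, and $n=w_1w_2$ is assumed sufficiently large. Images are defined on $\mathbf X=\mathbb Z_N^2$, so they wrap around the boundary, and $N\ge4n$. We identify a boolean image with the set of its pixels of value 1.

A set $T\subseteq W$ stands for the invariant template with $\mathbf t_y(x)=0$ if $y-x\in T$, and $\mathbf t_y(x)=-\infty$ otherwise. The opening net of [6, Example 3] then computes

$$\mathbf a\circ T=\{x:\ x-t+T\subseteq\mathbf a\text{ for some }t\in T\}.\tag{2.1}$$

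We say that such a $t$ *covers* $x$, and we also use (2.1) for empty $T$. Translating $T$ does not change the opening. A pair $(\mathbf a,\mathbf d)$ *agrees* with $T$ if $\mathbf a\circ T=\mathbf d$. A list of pairs is *realizable* if some $T\subseteq W$ agrees with all of them. Lists may contain repetitions.

A *net* is any family of maps on boolean images, indexed by its weight settings. All outputs that are not boolean images are regarded as the same output. A setting *recalls* $(\mathbf a,\mathbf d)$ if it maps $\mathbf a$ to $\mathbf d$. The net has *size* $m$ if it has at most $2^m$ distinct maps, as happens when its weights take $m$ bits.

A *learning rule* has a memory of $s\ge1$ bits, which determines the weights. In each iteration it receives one pair. It then replaces the memory by an arbitrary function of the memory, the pair, the iteration number and fresh random bits. The rule may be designed for the given $W$, $N$ and $P$. It *converges in $R$ passes*, $R\ge 1$, if for every realizable list of $P$ pairs, presented cyclically, the weights after $RP$ iterations recall the whole list with probability at least $2/3$.

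An *error* is an iteration in which the current weights do not recall the incoming pair. For a deterministic rule, now with unlimited memory, $E$ denotes the supremum of the number of errors over all realizable sequences.

It will be enough to construct one-dimensional data. The raster scan $\varphi(x_1,x_2)=x_1+w_1x_2$ is a homomorphism from $\mathbb Z_N^2$ onto $\mathbb Z_N$ that maps $W$ bijectively onto $[n]$. By (2.1),

$$\varphi^{-1}(A)\circ T=\varphi^{-1}\big(A\circ\varphi(T)\big).\tag{2.2}$$

In the lower bounds we therefore describe templates as subsets of $[n]$ and images as subsets of $\mathbb Z_N$. The net receives their preimages under $\varphi$.

## 3. The theory of traps and test images

All our lower bounds come from one kind of configuration. For $p\ge2$, a *$(K,p)$-trap* for a net consists of a list of $F$ pairs and a list of $K$ templates such that:

- no weight setting recalls all $F$ pairs;
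- each pair disagrees with fewer than $p$ of the $K$ templates.

**Theorem 1.** *Suppose a net has a $(K,p)$-trap with $F$ pairs. Then*

i. *every deterministic rule has $E\ge\lfloor K/p\rfloor$;*

ii. *if $P\ge pF$, every rule that converges in $R$ passes has $Rs=\Omega(K/p^2)$.*

For part ii we use the following result of Gronemeier [9, Theorem 1.2]. Each of $p$ players holds a subset of $[K]$. The sets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise disjoint. A randomized protocol that distinguishes these cases with sufficiently small constant error must write $\Omega(K/p)$ bits on the players' shared blackboard.

**Proof.** i. For $\lfloor K/p\rfloor$ iterations, present a pair of the trap that the current weights do not recall. Fewer than $K$ of the templates disagree with one of these pairs, so the sequence is realizable.

ii. Index the templates by $[K]$. Each player forms a block of $F$ pairs. Its $f$th entry is the $f$th pair of the trap if every template in the player's set agrees with that pair, and is $(\emptyset,\emptyset)$ otherwise. The last player appends copies of $(\emptyset,\emptyset)$ to make $P$ pairs in all.

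If the sets have a common element, the corresponding template agrees with the whole list. If they are pairwise disjoint, the templates that disagree with a given pair of the trap lie in at most $p-1$ of the sets. Some player therefore includes that pair. The list then contains the whole trap, and no weights recall it.

The players run the rule for $R$ passes, writing the memory on the blackboard after each block. Each then writes one bit to say whether the final weights recall that player's block. This distinguishes the two cases with error at most $1/3$, using $Rps+p$ bits. A constant number of repetitions makes the error small. Hence $Rps=\Omega(K/p)$. □

We next build test images. Put $L=\lfloor n/50\rfloor$, so that $50L\le n<51L$, and put $g=48L+1$. Given sets of integers $C\subseteq[0,7L]$ with $6L\in C$, and $\Delta\subseteq(-7L,7L)\setminus\{0\}$, define

$$T=3C\cup\{1,g\},\qquad \mathbf a=\mathbb Z_N\setminus\big(3\Delta\cup\{-48L,48L\}\big).\tag{3.1}$$

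We call the pixels missing from $\mathbf a$ *holes*. The two points $1$ and $g$ ensure that only the pixel 0 carries information.

**Lemma 1.** *If some $y\in C$ satisfies $(y+\Delta)\cap C=\emptyset$, then $\mathbf a\circ T=\mathbf a$. Otherwise $\mathbf a\circ T=\mathbf a\setminus\{0\}$.*

**Proof.** Represent $x\in\mathbf a$ by an integer with $|x|\le N/2$. The holes and the differences of points of $T$ lie in $(-n,n)$, and $N\ge4n$. We may therefore test in $\mathbb Z$ whether $x-t+T$ contains a hole. All holes are multiples of 3, and $g\equiv1\pmod3$.

If $x\equiv1\pmod 3$, take $t=18L$. If $x\equiv2$, take $t=1$. In both cases $x-t+T$ contains no multiple of 3.

If $x\equiv0$ and $x>0$, take $t=1$. The only multiples of 3 in $x-t+T$ are $x$ and $x+48L$, and neither is a hole. If $x\equiv0$ and $x<0$, take $t=g$, which gives $x$ and $x-48L$.

It remains to consider $x=0$. The holes $\pm48L$ prevent $1$ and $g$ from covering it. For $y\in C$, the multiples of 3 in $T-3y$ are the points of $3(C-y)$, which have absolute value at most $21L$. So $3y$ covers 0 exactly when $(C-y)\cap\Delta=\emptyset$. □

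Every point of $C$ is tested against the same set $\Delta$, so holes meant for one point can interfere with another. The next definition rules this out. A *$(c,q,r)$-layout of length $\lambda$* is a pair of injections $\alpha:[c]\times[q]\to[\lambda]$ and $\beta:[r]\times[c]\to[\lambda]$ such that, for all $i$ and $u$,

$$\alpha(j,u)+\beta(i,l)-\beta(i,j)\notin\operatorname{im}\alpha\qquad\text{whenever }l\ne j.\tag{3.2}$$

A layout remains a layout when $q$ is decreased or $\lambda$ is increased.

Fix a layout of length $L$. For $S\subseteq[c]\times[q]$ and $B\subseteq[r]\times[c]$, let $T(S,B)$ be the template (3.1) with

$$C=\beta(B)\cup\big(2L+\alpha(S)\big)\cup\{6L,7L\}.$$

For $i\in[r]$ and $Y\subseteq[c]\times[q]$, let $\mathbf a(i,Y)$ be the image (3.1) with $\Delta=\Delta_1\cup\Delta_2\cup\Delta_3\cup\{-L,L\}$, where

$$\begin{aligned}
\Delta_1&=\{2L+\alpha(j,u)-\beta(i,j):(j,u)\in Y\},\\
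\Delta_2&=\{6L-y:\ 2L\le y<3L\},\\
\Delta_3&=\{6L-y:\ y\in[L],\ y\ne\beta(i,j)\text{ for all }j\}.
\end{aligned}$$

**Lemma 2.** *The opening of $\mathbf a(i,Y)$ by $T(S,B)$ is $\mathbf a(i,Y)$ if there is an $l$ such that $(i,l)\in B$ and no $u$ has $(l,u)\in S\cap Y$. Otherwise it is $\mathbf a(i,Y)\setminus\{0\}$.*

**Proof.** We apply Lemma 1. The points $6L$ and $7L$ fail its condition because $\pm L\in\Delta$. Any other $y\in C$ that is not of the form $\beta(i,l)$ fails because $6L-y\in\Delta$.

Now let $y=\beta(i,l)$. The points $y\pm L$ are not in $C$. Neither are the points of $y+\Delta_2\subseteq(3L,5L)$, nor those of $y+\Delta_3\subseteq(5L,7L)\setminus\{6L\}$. Finally, $y+\Delta_1\subseteq(L,4L)$ can meet $C$ only in $2L+\alpha(S)$. By (3.2), the point of $y+\Delta_1$ arising from $(j,u)\in Y$ lies there exactly when $j=l$ and $(l,u)\in S$. □

We will need three layouts. The third uses Behrend's sets in the manner of Ruzsa and Szemerédi [15]. Behrend's theorem [4] gives a constant $A>0$ with the following property. For $c\ge2$ and every integer $\nu\ge c\,2^{A\sqrt{\log c}}$, there are $z_0,\dots,z_{c-1}\in[\nu]$ such that $z_j+z_l=2z_{j'}$ only when $j=l=j'$.

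**Lemma 3.** *The following layouts exist, all parameters being positive integers.*

(a) *A $(c,q,r)$-layout of length $\max(c^2q,cr)$.*

(b) *An $(fh,\lfloor b/(8f)\rfloor,b)$-layout of length $2fhb$, if $h4^{h+1}$ divides $b$.*

(c) *A $(c,b,b)$-layout of length $2\nu b$, with $c$ and $\nu$ as in Behrend's theorem.*

**Proof.** (a) Take $\alpha(j,u)=c(qj+u)$ and $\beta(i,j)=ci+j$. The left side of (3.2) is not a multiple of $c$.

(b) First let $f=1$. For $j\in[h]$ put $\lambda_j=h4^{j+1}$, so that $4\lambda_j$ divides $b$. Take $\beta(i,j)=hi+\lambda_j+j$. This map is injective, since its value modulo $h$ determines $j$, and its values are below $2hb$. Let $\alpha(j,\cdot)$ enumerate the $b/8$ integers $x\in[2jb,(2j+1)b)$ whose residue modulo $4\lambda_j$ is less than $\lambda_j/2$.

Let $x$ be one of these integers, and let $\sigma=\beta(i,l)-\beta(i,j)$ with $l\ne j$. Since $|\sigma|<b$, the point $x+\sigma$ is not a value of $\alpha(j',\cdot)$ for $j'\ne j$. Modulo $4\lambda_j$ we have $\sigma\equiv\rho-\lambda_j$, where $\rho=l-j$ if $l>j$, and $\rho=\lambda_l+l-j$ if $l<j$. In both cases $0<\rho\le\lambda_j/4$. So the residue of $x+\sigma$ lies in $(3\lambda_j,4\lambda_j)$, and $x+\sigma$ is not a value of $\alpha(j,\cdot)$ either.

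For general $f$, put $q=\lfloor b/(8f)\rfloor$ and replace $j$ by a pair $(j,e)\in[h]\times[f]$. Define

$$\alpha'((j,e),u)=f\,\alpha(j,eq+u),\qquad\beta'(i,(j,e))=f\,\beta(i,j)+e.$$

For two indices with different $e$, the left side of (3.2) is not a multiple of $f$. For two indices with the same $e$, (3.2) follows from the case $f=1$.

(c) Take $\alpha(j,u)=2bz_j+u$ and $\beta(i,j)=bz_j+i$. The left side of (3.2) is $b(z_j+z_l)+u$. It can equal $2bz_{j'}+u'$ only if $z_j+z_l=2z_{j'}$. □

## 4. Examples of applications

Example 1 treats the opening net itself, and Example 2 treats arbitrary nets. Example 3 extends the bounds to real weights. Example 4 gives a net that attains them.

**Example 1. The Boolean Opening Net.** Here a weight setting is a set $H\subseteq W$, and the output is $\mathbf a\circ H$. A rule can converge in one pass by storing the entire list, with $s=O(PN^2)$. The dependence of $Rs$ on $P$ cannot be improved.

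**Theorem 2.** *For the boolean opening net, every deterministic rule has $E=2^{\Omega(n)}$. If $P\le2^{n/250}$, every rule that converges in $R$ passes has $Rs=\Omega(P)$.*

**Proof.** Let $4\le q\le L/4$. Use the $(2,q,1)$-layout of Lemma 3(a), with $B=[1]\times[2]$. For $v\in\{0,1\}^q$ let

$$T_v=T\big(\{(v_u,u):u\in[q]\},B\big).$$

Put $U=T([2]\times[q],B)$ and $\Phi=T(\emptyset,B)=\{0,1,3,18L,21L,g\}$. Then $\Phi\subseteq T_v\subseteq U\subseteq[0,g]$. Consider these pairs:

1. $(\mathbf a^*,\mathbf a^*)$, where $\mathbf a^*=(U-g)\cup[n,N-n]$;
2. $(U\setminus\{e\},\emptyset)$, for $e\in\Phi$;
3. $(\mathbf a(0,Y_u),\mathbf a(0,Y_u))$, for $u\in[q]$, where $Y_u=\{(0,u),(1,u)\}$;
4. $(T_w,\emptyset)$, for $w\in\{0,1\}^q$.

We claim that, with the templates $T_v$, they form a $(2^q,2)$-trap.

Every $T_v$ agrees with pair 1. Indeed, $g$ covers 0. Any other $x\in U-g$ lies in $(-n,-27L)$. The points of $x-g+T_v$ other than $x$ then lie in $(-2n,-54L)$, which modulo $N$ is contained in $[n,N-n]$. So $g$ covers $x$ too. The interval $[n,N-n]$ has more than $2n$ points, so each of them is covered by $0$ or by $g$.

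Since $0,g\in T_v$, the only translate of $T_v$ inside $U$ is $T_v$ itself. Hence $T_v$ agrees with the pairs 2, and with $(T_w,\emptyset)$ unless $w=v$. It agrees with the pairs 3 by Lemma 2, with $l=1-v_u$. Each pair thus disagrees with at most one $T_v$.

Now suppose that $H$ recalls all the pairs. By pair 1, some translate of $H$ contains 0 and lies in $\mathbf a^*$. It lies in $(-n,n)$, hence in $U-g$. After a translation we may therefore assume $\emptyset\ne H\subseteq U$. The pairs 2 force $\Phi\subseteq H$, so $H=T(S,B)$ for some $S$. By Lemma 2 and the pairs 3, $S$ contains no $Y_u$. Thus $H\subseteq T_w$ for some $w$, and $T_w\circ H\ne\emptyset$. This contradiction proves the claim.

The trap has $F=2^q+q+7\le2^{q+1}$ pairs. Apply Theorem 1(i) with $q=\lfloor L/4\rfloor$, and Theorem 1(ii) with $q=\lfloor\log P\rfloor-2$. The second assertion is trivial for $P<64$. □

**Example 2. Nets of Arbitrary Architecture.** The preceding proof used the form of the net. We now use only its size.

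**Theorem 3.** *There is a constant $\varepsilon>0$ with the following property. Let $k\ge1$ be an integer, and let $P\le2^{\sqrt n}$. For any net of size $kn$, every rule that converges in $R$ passes satisfies*

$$Rs\ge\varepsilon\,P^{\varepsilon/k}/n.$$

The proof rests on the following lemma. A random template holds only one entry from each of many tables, but a net that reproduces the typical output must hold all the tables. Encoding arguments of this kind are also used for frequency sketches [13].

**Lemma 4.** *Suppose that $c\ge\log n$, that $\kappa\ge1$ is an integer, and that a $(c,50\kappa,r)$-layout of length $L$ exists. Then every net of size $m<c\kappa r$ has a $(\lfloor e^{c/16}\rfloor,23\kappa)$-trap with $r2^{c\kappa}$ pairs.*

**Proof of Lemma 4.** Put $q=50\kappa$. For independent uniformly random subsets $Y,Y'$ of $[c]\times[q]$, the number $|Y\setminus Y'|$ is binomial with mean $cq/4$. By the Chernoff bound, it is less than $cq/8$ with probability at most $e^{-cq/32}$. Since $4^{c\kappa}e^{-cq/32}<1$, there is a family $\mathcal Y$ of $2^{c\kappa}$ subsets with

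$$|Y\setminus Y'|\ge cq/8\qquad\text{for all distinct }Y,Y'\in\mathcal Y.\tag{4.1}$$

To each tuple $(Y_0,\dots,Y_{r-1})\in\mathcal Y^r$ attach a list of $F=r2^{c\kappa}$ pairs, one for each $i\in[r]$ and $Y\in\mathcal Y$. The input is $\mathbf a(i,Y)$. The output is $\mathbf a(i,Y)\setminus\{0\}$ if $Y=Y_i$, and $\mathbf a(i,Y)$ otherwise.

Two different tuples prescribe different outputs for some input, so a weight setting recalls at most one of these lists. There are $2^{c\kappa r}>2^m$ tuples. Fix one whose list is recalled by no setting.

Choose $u_0,\dots,u_{c-1}\in[q]$ independently and uniformly. Let $T=T(S,B)$, where

$$S=\{(j,u_j):j\in[c]\},\qquad B=\{(i,j):(j,u_j)\in Y_i\}.$$

By Lemma 2, the opening of $\mathbf a(i,Y)$ by $T$ retains the pixel 0 exactly when $(l,u_l)\in Y_i\setminus Y$ for some $l$. It retains all other pixels in any case. So $T$ always agrees with the pairs that have $Y=Y_i$.

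For $Y\ne Y_i$, let $d_l$ be the number of $u$ with $(l,u)\in Y_i\setminus Y$. By (4.1), the probability that $T$ disagrees with the pair is

$$\prod_{l}(1-d_l/q)\le\exp\big(-|Y_i\setminus Y|/q\big)\le e^{-c/8}.$$

Draw $K=\lfloor e^{c/16}\rfloor$ such templates independently, and put $p=23\kappa$. A given pair disagrees with $p$ or more of them with probability at most $(Ke^{-c/8})^p\le e^{-23c\kappa/16}$. Since $r\le n\le2^c$, we have $F\le4^{c\kappa}<e^{23c\kappa/16}$. So for some draw this happens for no pair. □

**Proof of Theorem 3.** Put $\kappa=300k$ and $c=\lfloor(\log P)/(3\kappa)\rfloor$. If $c<\log n$, then $P^{1/(900k)}<2n$, and the assertion follows from $Rs\ge1$. So assume $c\ge\log n$.

Since $(\log P)^2\le n$, we have $50\kappa c^2\le50n/(9\kappa)\le n/54\le L$. Lemma 3(a) therefore gives a $(c,50\kappa,r)$-layout of length $L$, with $r=\lfloor L/c\rfloor$. Moreover $c\kappa r\ge\kappa L/2>kn$, so Lemma 4 applies. Its trap satisfies

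$$pF=23\kappa\cdot r\cdot2^{c\kappa}\le2^{3c\kappa}\le P.$$

Also $K=\lfloor e^{c/16}\rfloor=\Omega(P^{\varepsilon/k})$ for a suitable $\varepsilon$. Finally $\kappa\le\log P\le\sqrt n$, so $p^2=O(n)$. The result follows from Theorem 1(ii), after decreasing $\varepsilon$ if necessary. □

With longer lists, the other two layouts give lower bounds for nets of nearly quadratic size.

**Theorem 4.** *Consider any net of size $m$. Let $Q$ be either the error bound $E$ of a deterministic rule, or the product $Rs$ for a rule that converges in $R$ passes with $P=2^n$.*

i. *For every integer $D\ge1$ there is a $\delta>0$ such that, for large $n$, $m\le\delta n^2/\log n$ implies $Q\ge n^D$.*

ii. *If $n\le m\le n^2/\log^2n$ and $\xi=n^2/m$, then $\log Q\ge\xi\,2^{-O(\sqrt{\log\xi})}$.*

**Proof.** In Lemma 4 the injectivity of $\alpha$ gives $50c\kappa\le L$. Hence $p\le n$ and $pF\le2^n$. When the lemma applies and $K\ge p$, Theorem 1 gives

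$$Q=\Omega\big(e^{c/16}/n^2\big).\tag{4.2}$$

i. Put $h=\lceil(\log n)/4\rceil$, $f=64(D+3)$ and $c=fh$. Then $c\ge\log n$ and $e^{c/16}\ge n^{D+3}$. Let $b$ be the largest multiple of $h4^{h+1}$ not exceeding $L/(2c)$. Since $h4^{h+1}=O(\sqrt n\log n)$, we have $b=\Theta(n/\log n)$, with constants depending on $D$.

Lemma 3(b) gives a $(c,50\kappa,r)$-layout of length $L$, with $\kappa=\lfloor b/(400f)\rfloor$ and $r=b$. Here $c\kappa r=\Theta(n^2/\log n)$. So Lemma 4 applies if $\delta$ is small enough, and (4.2) gives $Q\ge n^D$.

ii. We have $\log^2n\le\xi\le n$. Put $\eta=2^{\sqrt{\log\xi}}$, which tends to infinity with $n$, and let

$$c=\lfloor\xi/\eta^{2A+1}\rfloor,\qquad\nu=\lceil c\,\eta^A\rceil,\qquad b=\lfloor L/(2\nu)\rfloor.$$

Then $c/\log n\to\infty$ and $\nu=o(n)$, so $b=\Theta(n/\nu)$ tends to infinity. Lemma 3(c) gives a layout of length $L$ with $\kappa=\lfloor b/50\rfloor$ and $r=b$. It satisfies

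$$c\kappa r=\Omega(cn^2/\nu^2)=\Omega\big(n^2/(c\,\eta^{2A})\big)=\Omega(m\eta),$$

which exceeds $m$ for large $n$. So Lemma 4 applies, and (4.2) gives $\log Q=\Omega(c)$. □

**Example 3. Morphology Nets with Real Weights.** Real weights do not escape these bounds. Consider a feed-forward net of depth $\tau$. Each node takes the maximum or the minimum of terms of the form (input pixel or earlier node) + (weight), and may negate the result. Each connection carries either 0 or one of $\omega\ge2$ adjustable weights in $\mathbb R_{\pm\infty}$. Weights may be shared among any number of connections.

**Theorem 5.** *Such a net has size $O(\tau\omega\log\omega)$. In particular, if $\tau$ is bounded and a deterministic rule has $E$ polynomial in $n$, then $\omega=\Omega(n^2/\log^2n)$.*

**Proof.** Fix which weights are finite, $+\infty$ and $-\infty$, in one of $3^\omega$ ways. This determines the nodes with infinite values. On a boolean image, every other node has a value equal to $0$ or $\pm1$ plus a signed sum of at most $\tau$ finite weights.

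Consider the affine forms given by an integer in $[-2,2]$ plus a signed sum of at most $2\tau$ finite weights. There are $G\le5(2\omega+1)^{2\tau}$ of them. By induction on depth, their signs determine the winning term at each finite node for each image, ties going to the first term. They also determine whether each output is 0, 1 or neither.

Any $G$ affine forms in at most $\omega$ variables have at most $(2G+1)^\omega$ sign patterns. So the net has at most $3^\omega(2G+1)^\omega$ distinct maps. The second assertion follows from Theorem 4(i). □

For instance, take the opening net with separate invariant grayscale templates on $W$ in its two layers. It has size $O(n\log n)$. Theorem 4(ii) gives $E\ge\exp(n^{1-o(1)})$, and Theorem 3 applies with $k=O(\log n)$.

**Example 4. A Committee of Openings.** Let $k\le n$ be odd. The *committee net* holds $k$ boolean templates in $W$ and outputs the pixelwise majority of their openings. It has size $kn$. It is a morphology net, since a sorting network of maximum and minimum nodes computes the majority. Our rules follow the sampling idea of [5].

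**Theorem 6.** *For the committee net:*

i. *There is a deterministic rule with $E\le E_0=4n\,2^{8n/k}$. It uses $O(nE_0)$ bits of memory, and converges in $O(E_0)$ passes for every $P$.*

ii. *For every $P$ there is a randomized rule that converges in $R=O\big(n(PN^2)^{2/k}\big)$ passes, with $s=O(nR)$.*

**Proof.** Whether $x\in\mathbf a\circ T$ depends only on $T$ and on the *patch* $(\mathbf a-x)\cap(W-W)$. Since $|W-W|<4n$, there are at most $2^{4n-1}$ patches.

A *record* is a patch together with its correct output bit, and takes at most $4n$ bits. Let $V$ be the set of templates consistent with the records stored so far. On realizable data $V$ is never empty.

Fix a set of at most $Z$ patches that includes all those occurring in the data, and put $\gamma=\frac14(2Z)^{-2/k}$. Call a patch *settled* if at least a fraction $1-\gamma$ of $V$ gives it the same bit. Call a committee *good* if it outputs that bit on every settled patch of the set.

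Draw $k$ members independently and uniformly from $V$. On a given settled patch, their majority gives the other bit with probability at most $2^k\gamma^{k/2}=1/(2Z)$. So the committee is good with probability at least $1/2$.

Suppose a good committee errs, and we store the record of a wrong pixel. Either its patch is not settled, or the correct bit is the minority bit in $V$. In both cases $V$ loses at least a fraction $\gamma$ of its members. Initially $|V|=2^n$, so this can happen at most $n/\gamma$ times.

i. Take all patches, with $Z=2^{4n-1}$. Always use the first good committee in a fixed order, and store one record after each error. There are at most $n/\gamma=E_0$ errors. After a pass without error the weights never change.

ii. Take the patches of the training list, with $Z=PN^2$. At the start of each pass draw a committee from $V$, and store a record of its first error in that pass. After a pass without error, keep the committee permanently. The expected number of draws is at most $2(n/\gamma+1)$. By Markov's inequality, $R=\lceil6(n/\gamma+1)\rceil$ passes suffice with probability at least $2/3$. The memory holds at most $R$ records and one committee. □

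Part ii gives $Rs=O\big(n^3(PN^2)^{4/k}\big)$, so the exponent of $P$ in Theorem 3 is optimal up to a constant factor. For $n\le m\le n^2$, let $k$ be the largest odd integer not exceeding $m/n$. Part i then gives a net of size $m$ with

$$E\le4n\,2^{24n^2/m}.\tag{4.3}$$

This is polynomial at $m=n^2/\log n$, matching Theorem 4(i). It matches Theorem 4(ii) up to the factor $2^{O(\sqrt{\log\xi})}$ in $\log E$.

**Some general remarks.**

Complementing all images exchanges openings and closings, so the results carry over to closings. Boolean data are a special case of grayscale data, so the lower bounds also apply to rules designed for grayscale data.

The lower bounds concern worst-case lists, on images whose side is at least $4n$. They are compatible with the fast convergence observed on particular data. They also do not decide whether the rule of [7] converges eventually. The upper bounds count passes, memory and errors, and we do not claim that the committees can be found quickly.

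## 5. Conclusions

The three-pass theorem for dilations does not extend to the two-layer opening net. On worst-case boolean data, and over the ranges stated above, the product of passes and memory grows linearly in $P$ for that net. Allowing $k$ times as many bits of weights, in any architecture, can lower the exponent to order $1/k$ and no further. A polynomial error bound first becomes possible at $\Theta(n^2/\log n)$ bits, where a majority of openings achieves it. It remains open whether the factor $2^{O(\sqrt{\log\xi})}$ between Theorem 4(ii) and (4.3) can be removed.
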